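\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title[Axioms for minimum cross-entropy on Wasserstein balls]{An axiomatic characterization of minimum cross-entropy distributions on Wasserstein balls.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an arbitrary rule for estimating a distribution on a compact space from weighted data. Suppose that it fixes a fully supported prior, is nonexpansive in total variation, ignores replication of the data, and does not change when the data are pooled with the estimate. We prove that, under continuity and positivity assumptions, the rule must return the distribution of minimum cross-entropy in a Wasserstein ball around the data. The radius depends on the data, and the distance, which may be asymmetric, is determined by the rule. Neither a variational principle nor a transport cost is assumed. Adding versions of the Shore--Johnson axioms leaves exactly the one-parameter family of Vargas and Velasco.
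\end{abstract}

\maketitle

\section{Introduction}

The principle of minimum cross-entropy updates a prior $p$ by selecting, within a prescribed set of distributions, the element $q$ that minimizes $H(q,p):=\int\log(dq/dp)\,dq$. Its axiomatic justifications, beginning with that of Shore and Johnson~\cite{SJ}, take this set as given. They do not say which set to use when the new information is a sample.

Vargas and Velasco~\cite{VV} proposed a Wasserstein ball around the empirical measure, as a way of using the prior while guarding against overfitting. They observed that such a ball is cut out by moment inequalities, so that the argument of Shore and Johnson applies once the ball has been chosen. The ball itself was chosen for practical reasons, namely its statistical guarantees and its tractability. This leaves two questions:
\begin{enumerate}
\item Is there an intrinsic property that distinguishes this procedure from all other ways of turning a sample into a density?
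\item If so, where do the distance and the radius come from?
\end{enumerate}

In this article we answer both. Kernel estimators are as insensitive to a single observation as an estimator can be, but they drift when they are fed their own output. Maximum likelihood estimators do not drift, but they are usually more sensitive. We show that asking for both virtues at once, together with the side conditions below, produces both the cross-entropy and the Wasserstein ball.

We begin with some terminology. Let $K$ be a compact metrizable space and let $p$ be a Borel probability measure with support $K$. Write $\cM$ for the finite nonnegative Borel measures on $K$ and $\|\sigma\|:=|\sigma|(K)$ for the total variation norm. Densities are taken with respect to $p$ and are identified with the measures they define. An integral with no measure indicated is taken with respect to $p$.

A {\it learning rule} is any map $T:\cM\to\cM$ that preserves total mass. A sample is presented to it as $\sum_{i=1}^N\delta_{x_i}$, and the output is $N$ times the estimated distribution. We consider the following axioms, each for all $\mu,\nu\in\cM$ and $t>0$.
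\begin{enumerate}
\item[(P)] {\it Prior:} $T(tp)=tp$. Data that agree with the prior confirm it.
\item[(R)] {\it Robustness:} $\|T\mu-T\nu\|\leq\|\mu-\nu\|$. One new observation changes the output by one unit of mass, which is the least possible amount.
\item[(S)] {\it Self-consistency:} $T\left(\frac12\mu+\frac12T\mu\right)=T\mu$. Pooling the data with the estimate teaches the rule nothing.
\item[(H)] {\it Replication invariance:} $T(t\mu)=tT\mu$. The estimated distribution depends only on the empirical distribution.
\end{enumerate}
To allow rules that depend on the sample size we also use a weakening of (H).
\begin{enumerate}
\item[(N)] {\it Non-saturation:} if $t>1$ and $T\mu(A)>0$ then $T(t\mu)(A)>T\mu(A)$.
\end{enumerate}
We call $T$ {\it continuous at $\mu$} if $\|T\mu_j-T\mu\|\to0$ whenever $\mu_j\to\mu$ weakly.

Let $\Pi(\mu,q)$ denote the measures on $K\times K$ with marginals $\mu$ and $q$, which we call plans. For a cost $c$ and probability measures $\mu,q$ put
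\[
\cW_c(\mu,q):=\inf_{\pi\in\Pi(\mu,q)}\int c\,d\pi,\qquad F^c_\mu(q):=H(q,p)+\cW_c(\mu,q).
\]
If $w$ is the unique minimizer of $F^c_\mu$ then it is also the unique solution of
\begin{equation}\label{Ball}
\min\left\{H(q,p):\ \cW_c(\mu,q)\leq\delta\right\}
\end{equation}
for $\delta=\cW_c(\mu,w)$. When $c$ is a metric, (\ref{Ball}) is the problem studied in~\cite{VV}. Our first result says that the axioms leave only one way to combine observations.

\begin{theorem}\label{thm: samples}
Let $T$ satisfy {\rm (P), (R), (S)} and {\rm (N)}, and let $\mu=\sum_{i=1}^Nm_i\delta_{x_i}$ with distinct $x_i$ and $m_i>0$. Assume that $T$ is continuous at $\mu$ and at $t\delta_{x_i}$ for all $i$ and all $t>0$.
\begin{enumerate}
\item The measures $w:=T\mu$ and $k_i^t:=T(t\delta_{x_i})$ have densities, and there are numbers $t_i>0$ and integrable functions $g_i\geq0$ with
\begin{equation}\label{Max}
w=\max_ik_i^{t_i}=\sum_ig_i,\qquad \int g_i=m_i,\qquad g_i=0\text{ on }\{w>k_i^{t_i}\}.
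\end{equation}
These conditions determine $w$.
\item Assume moreover that {\rm (H)} holds, that $\mu(K)=1$ and that $H(k_i^1,p)<\infty$ for all $i$. Put $c(x_i,y):=-\log k_i^1(y)\in(-\infty,\infty]$. Then $T\mu$ is the unique minimizer of $F^c_\mu$ among distributions of finite cross-entropy. In particular it solves~(\ref{Ball}) for $\delta=\cW_c(\mu,T\mu)$.
\end{enumerate}
\end{theorem}

A kernel estimator attaches a bump to each observation and adds the bumps. By part $(1)$, a rule as above must instead take their {\it maximum}, with heights adjusted so that each observation receives its own mass from the region where its bump is highest. These regions play the role of the weighted Voronoi cells of~\cite{VV}.

With more continuity the cost becomes a distance. Call $T$ {\it regular} if it is continuous at every $\mu\in\cM$ and $T\delta_x=k(x,\cdot)$ for a continuous, strictly positive function $k$ on $K\times K$. A {\it directed distance} is a function $d\geq0$ with $d(x,x)=0$ and $d(x,z)\leq d(x,y)+d(y,z)$. It need not be symmetric or separate points. If $d$ is finite and continuous then $F^d_\mu$ has a unique minimizer $T_d\mu$ (see Lemma~\ref{lem: Td}), and we extend $T_d$ to $\cM$ by (H).

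\begin{theorem}\label{thm: distance}
Fix $K$ and $p$ as above.
\begin{enumerate}
\item A learning rule is regular and satisfies {\rm (P), (R), (S)} and {\rm (H)} if and only if it equals $T_d$ for a finite continuous directed distance $d$. This distance is unique, and is given by
\[d(x,y)=\log k(x,x)-\log k(x,y).\]
\item Suppose that $p$ has no atoms and let $c:K\times K\to\RR$ be continuous. There is a rule satisfying the same four axioms which is continuous at all finitely supported measures and returns the minimizer of $F^c_\mu$ for each finitely supported probability measure $\mu$.
\end{enumerate}
\end{theorem}

Thus, for a prior without atoms, continuity at samples allows every continuous cost, including the quadratic one. Regularity selects the transport distances of order one.

In~\cite{VV} the space comes with a metric $\rho$. To relate $d$ to $\rho$ we let the space vary. A {\it learning method} assigns a regular rule $T_{K,p}$ satisfying (P), (R) and (S) to every compact metric space $(K,\rho)$ with a fully supported prior $p$. In Section~\ref{Sec: Prelim} we state invariance, system independence and subset independence for such methods, following Shore and Johnson.

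\begin{theorem}\label{thm: method}
A learning method satisfies invariance, system independence and subset independence if and only if there is a constant $v\geq0$ such that $T_{K,p}=T_{v\rho}$ on every space. For a fixed probability measure $\mu$, each $T_{v\rho}\mu$ solves~(\ref{Ball}) with $c=\rho$ for some $\delta\geq0$, and the solution for each $\delta>0$ arises in this way.
\end{theorem}

Our last result assumes neither self-consistency nor continuity, but is restricted to data with a density. It shows that minimum cross-entropy distributions also appear when a robust rule is retrained on its own output, with a small fraction $s$ of real data kept in the mixture.

\begin{theorem}\label{thm: retrain}
Let $T$ satisfy {\rm (P), (R)} and {\rm (H)}. There is a Borel directed distance $d$ with values in $[0,\infty]$ for which the following holds. If $u$ is a probability density with $\log u$ bounded, then the equation
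\[w_s=T\big(su+(1-s)w_s\big)\]
has a unique solution for each $s\in(0,1)$, and as $s\to0$ it converges in total variation to the unique minimizer $w$ of $F^d_u$. Moreover
\[\|Tu-w\|\leq\liminf_{s\to0}\ \tfrac1s\left\|T\big(su+(1-s)Tu\big)-Tu\right\|,\]
and if {\rm (S)} holds then $Tu=w$.
\end{theorem}

Section~\ref{Sec: Plans} contains the step on which these characterizations rest, which extracts a transport plan from the axioms. The first three theorems are proved in Section~\ref{Sec: Main}. In Section~\ref{Sec: Applications} we prove the fourth, examine the hypotheses, and return to the application to bias mitigation suggested in~\cite{VV}.

\section{Preliminaries on self-consistent inference and contractions of $L^1$.}\label{Sec: Prelim}

Shore and Johnson~\cite{SJ} study procedures that minimize some functional over a given constraint set, and use consistency requirements to identify the functional. Uffink~\cite{Uf} showed that a weaker reading of their independence axiom also admits the R\'enyi divergences. On finite spaces, Csisz\'ar~\cite{Cs} derived the variational form itself from axioms. See~\cite{TLV} for a recent account. The input in this line of work is a constraint set, whereas our input is the data. In our setting the requirements of Shore and Johnson take the following form, where $q\ast A$ denotes $q$ conditioned on $A$.
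\begin{enumerate}
\item {\it Invariance:} if $\gamma:K\to K'$ is a bijective isometry then $T_{K',\gamma_\#p}(\gamma_\#\mu)=\gamma_\#(T_{K,p}\mu)$.
\item {\it System independence:} if $K_1\times K_2$ carries the metric $\rho_1+\rho_2$ then
\[T_{K_1\times K_2,\,p_1\otimes p_2}(\mu_1\otimes\mu_2)=(T_{K_1,p_1}\mu_1)\otimes(T_{K_2,p_2}\mu_2)\]
for all finite nonnegative measures $\mu_1,\mu_2$.
\item {\it Subset independence:} if $A\subseteq K$ is closed, $p(A)>0$, the support of $p\ast A$ is $A$, and $x\in A$, then $(T_{K,p}\delta_x)\ast A=T_{A,p\ast A}\delta_x$.
\end{enumerate}

The closest precedents for our theorems come from functional analysis. Douglas~\cite{Do} proved that a linear contractive projection of $L^1$ which fixes the constants is a conditional expectation, that is, a generalized histogram. Dykstra~\cite{Dy} characterized the nonlinear conditional expectations that arise in isotonic regression. Axioms (R) and (S) describe essentially the sunny nonexpansive retractions of fixed point theory~\cite{Bru}. It is known that two-point constraints describe the closed vector sublattices of $C(K)$~\cite{Ka} and appear in the study of contractive retracts of $\ell_r$ for $1<r<\infty$, $r\neq2$~\cite{DE}. This is the idea behind our definition of $d$.

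The direction that goes from a variational problem to its properties is largely known. The form of the minimizer for discrete data is found in~\cite{VV}, which builds on~\cite{CBM}. Dupuis and Mao~\cite{DM} study the minimum of $F^d_\mu$ and its dual. Jacobs, Kim and Tong~\cite{JKT} prove that minimizing a convex energy plus a transport cost is an $L^1$ contraction, for absolutely continuous data and smooth twisted costs. Under (H), conditions~(\ref{Max}) are also those for equilibrium prices in a linear Fisher market~\cite{EG},~\cite{GK}. Our contribution is the converse direction, which to our knowledge is new.

We will use the following standard facts about transport on a compact space (see~\cite[Chapters 4 and 5]{Vi}). If $c$ is continuous then $\cW_c(\mu,q)$ is attained and is jointly weakly continuous in $(\mu,q)$. It equals the supremum of $\int a\,d\mu-\int b\,dq$ over continuous $a,b$ with $a(x)-b(y)\leq c(x,y)$. If continuous costs $c_m$ increase pointwise to $c$ then $\cW_{c_m}$ increases to $\cW_c$.

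Let $L^1_+$ be the cone of nonnegative functions in $L^1(p)$ and put
\[\cC:=\{r\in L^1_+:\ Tr=r\}.\]
Relations between densities are understood almost everywhere. Part $(1)$ of the next lemma is due to Crandall and Tartar~\cite{CT}.

\begin{lemma}\label{lem: basic}
Let $T$ be a learning rule.
\begin{enumerate}
\item Axiom {\rm (R)} holds if and only if $\mu\leq\nu$ implies $T\mu\leq T\nu$. In that case
\begin{equation}\label{Plus}
\|(T\mu-T\nu)_+\|\leq\|(\mu-\nu)_+\|.
\end{equation}
\item Under {\rm (P)} and {\rm (R)}, $T$ maps $L^1_+$ to itself and preserves constant upper and lower bounds. The set $\cC$ is closed under finite maxima and minima.
\item Under {\rm (R)} and {\rm (S)}, $T\big(s\mu+(1-s)T\mu\big)=T\mu$ for $s=2^{-j}$, $j\geq 1$, and for $s=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(1)$ Since $2\|\sigma_+\|=\|\sigma\|+\sigma(K)$ and $T$ preserves mass, (R) is equivalent to~(\ref{Plus}), which implies monotonicity. Conversely, if $T$ is monotone then $(T\mu-T\nu)_+\leq T(\mu\vee\nu)-T\nu$, and the right-hand side has mass $\|(\mu-\nu)_+\|$.

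$(2)$ Constants are fixed, so constant bounds are preserved. For $u\in L^1_+$ the measure $Tu$ is the limit in norm of the bounded densities $T(u\wedge j)$, so it has a density. If $r,r'\in\cC$ then $T(r\wedge r')\leq r\wedge r'$ and $T(r\vee r')\geq r\vee r'$. Both are equalities because the masses agree.

$(3)$ Apply (S) repeatedly, and then let $j\to\infty$ using (R).
\end{proof}

\section{Extracting transport plans from a learning rule.}\label{Sec: Plans}

Axiom (S) lets us move the data arbitrarily close to the estimate without changing the estimate. We can therefore differentiate~(\ref{Plus}), which gives one inequality for every fixed point of the rule.

\begin{lemma}\label{lem: level}
Let $T$ satisfy {\rm (P), (R), (S)} and {\rm (N)}. Let $u\in L^1_+$, $w:=Tu$ and $r\in\cC$. Then:
\begin{enumerate}
\item $\int_{\{r>w\}}u\leq\int_{\{r>w\}}w$.
\item If $r>0$ then $\int_{\{w>r\}}w\leq\int_{\{w>r\}}u$.
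\end{enumerate}
\end{lemma}

\begin{proof}
$(1)$ For $s=2^{-j}$ we have $T(w+s(u-w))=w$, so~(\ref{Plus}) gives
\[\int(r-w)_+\leq\int\big(r-w+s(w-u)\big)_+.\]
Subtract the left-hand side, divide by $s$ and let $j\to\infty$. By dominated convergence,
\begin{equation}\label{Kato}
0\leq\int_{\{r>w\}}(w-u)+\int_{\{r=w>0\}}(w-u)_+.
\end{equation}
To remove the last term, put $r_\theta:=T(\theta r)\in\cC$ for $\theta>0$. These functions increase with $\theta$ and converge to $r$ in $L^1$ as $\theta\to1$. By (N), if $\theta<\theta'$ then $r_\theta<r_{\theta'}$ on $\{r_\theta>0\}$. The sets $\{r_\theta=w>0\}$ therefore have null pairwise intersections, so all but countably many of them are null. Apply~(\ref{Kato}) to $r_\theta$ along a sequence $\theta\uparrow1$ for which they are null. The sets $\{r_\theta>w\}$ increase to $\{r>w\}$, and the claim follows.

$(2)$ Since $u$ and $w$ have the same mass, part $(1)$ gives $\int_{\{w\geq r_\theta\}}w\leq\int_{\{w\geq r_\theta\}}u$. For $\theta>1$ we have $r_\theta>r$, because $r>0$. Hence, along a sequence $\theta\downarrow1$, the sets $\{w\geq r_\theta\}$ increase to $\{w>r\}$.
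\end{proof}

Part $(1)$ says that there is no net loss of mass from a set $\{r>w\}$. These sets form a lattice, so there is a single plan that moves no mass out of any of them. This is a version of Strassen's theorem~\cite{St}. We give the argument because our sets are only measurable.

\begin{lemma}\label{lem: plan}
Let $T$ satisfy {\rm (P)} and {\rm (R)}. Suppose that $u,w\in L^1_+$ have the same mass and that $\int_Su\leq\int_Sw$ for every set $S$ in the family $\mathcal S:=\big\{\{r>w\}:r\in\cC\big\}$. Then some $\pi\in\Pi(u,w)$ satisfies $\pi(S\times S^c)=0$ for all $S\in\mathcal S$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem: basic}, $\mathcal S$ is closed under finite unions and intersections. Choose $S_1,S_2,\dots$ dense in $\mathcal S$ for the pseudometric $p(S\triangle S')$.

Fix $m$ and partition $K$ according to the type $\tau(x):=\{l\leq m:x\in S_l\}$. Allow mass to go from type $\tau$ to type $\tau'$ when $\tau\subseteq\tau'$. The points that can be reached from a nonempty family $\mathcal A$ of types form the set $S=\bigcup_{\tau\in\mathcal A}\bigcap_{l\in\tau}S_l$, which belongs to $\mathcal S$ or equals $K$. This set contains all points whose type is in $\mathcal A$, so those points have $u$-mass at most $\int_Su\leq\int_Sw$. This is Hall's condition, and the max-flow min-cut theorem gives an allowed transport between the types. Spreading each flow as a product measure, we obtain $\pi_m\in\Pi(u,w)$ with $\pi_m(S_l\times S_l^c)=0$ for $l\leq m$.

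Pass to a subsequence along which $\pi_m$ converges weakly to some $\pi\in\Pi(u,w)$. The marginals are fixed, and indicators can be approximated in $L^1(u)$ and $L^1(w)$ by continuous functions with values in $[0,1]$. It follows that $\pi_m(A\times B)\to\pi(A\times B)$ for all Borel sets $A,B$. Thus $\pi(S_l\times S_l^c)=0$ for all $l$. For any $S\in\mathcal S$ we then have $\pi(S\times S^c)\leq\inf_l\int_{S\triangle S_l}(u+w)=0$.
\end{proof}

\section{Characterizing minimum cross-entropy distributions in Wasserstein balls.}\label{Sec: Main}

\subsection{Discrete data}
The previous section applies only to data with a density, so we spread each observation over a small cloud. By continuity, every portion of that cloud, suitably rescaled, produces almost the same estimate as the observation itself. We apply this to the portion that the plan sends to the wrong region, and conclude that it is negligible.

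\begin{proof}[Proof of Theorem~\ref{thm: samples}]
$(1)$ Let $V_{ij}$, $j\geq1$, be open neighborhoods shrinking to $x_i$, and define
\[\nu_{ij}:=p\ast V_{ij},\qquad u_j:=\frac1j+\sum_im_i\nu_{ij},\qquad w_j:=Tu_j.\]
Then $w_j\in\cC$ and $w_j\geq1/j$. By continuity, $w_j\to w$ and $T(t\nu_{ij})\to k_i^t$ in norm, so $w$ and $k_i^t$ have densities.

Lemmas~\ref{lem: level} and~\ref{lem: plan} give plans $\pi_j\in\Pi(u_j,w_j)$ that move no mass out of any set $\{r>w_j\}$ with $r\in\cC$. Let
\[d\pi_{ij}(x,y):=\frac{m_i\nu_{ij}(x)}{u_j(x)}\,d\pi_j(x,y)\]
and let $g_{ij}$ be the second marginal of $\pi_{ij}$. It has mass $m_i$, and $w_j-\sum_ig_{ij}$ is nonnegative with mass $1/j$. The sequence $w_j$ converges in $L^1$, so it is uniformly integrable, and hence so are the $g_{ij}$. By the Dunford--Pettis theorem we may assume that $g_{ij}\to g_i$ weakly in $L^1$. Then $g_i\geq0$, $\int g_i=m_i$ and $\sum_ig_i=w$.

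The map $t\mapsto k_i^t$ is increasing and continuous in $L^1$, and $k_i^{m_i}\leq w$ by monotonicity. Hence there is a largest $t_i\in[m_i,\mu(K)]$ with $k_i^{t_i}\leq w$. We claim that $g_i=0$ on $\{w>k_i^{t_i}\}$.

Suppose not. Then there are $t>t_i$ and $\epsilon>0$ such that the set $A:=\{w>k_i^t+\epsilon\}$ has $a:=\int_Ag_i>0$. Put $a_j:=\int_Ag_{ij}$, so that $a_j\to a$. For large $j$ define a probability measure by
\[\sigma_j(B):=\pi_{ij}(B\times A)/a_j.\]
It has a density and is carried by $V_{ij}$. By continuity at $t\delta_{x_i}$, the functions $r_j:=T(t\sigma_j)\in\cC$ converge to $k_i^t$ in $L^1$.

Let $U_j:=\{r_j>w_j\}$. Apply Lemma~\ref{lem: level}$(2)$ to the data $t\sigma_j$ and the positive fixed point $w_j$, and then use that $\pi_j$ moves no mass out of $U_j$. This gives
\[
\int(r_j-w_j)_+\leq\int_{U_j}r_j\leq t\sigma_j(U_j)=\frac t{a_j}\pi_{ij}\big(U_j\times(A\cap U_j)\big)\leq\frac t{a_j}\int_{A\cap U_j}w_j.
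\]
On $A\cap U_j$ we have $(r_j-k_i^t)+(w-w_j)>\epsilon$, so $p(A\cap U_j)\to0$. By uniform integrability the right-hand side above tends to zero. Therefore $k_i^t\leq w$, which contradicts the maximality of $t_i$ and proves the claim. Wherever $w>0$ some $g_i$ is positive, and there $w=k_i^{t_i}$. This establishes~(\ref{Max}).

Now let $w',t_i',g_i'$ also satisfy~(\ref{Max}). Put $U:=\{w>w'\}$ and $I:=\{i:t_i>t_i'\}$. If $i\notin I$ then $k_i^{t_i}\leq w'<w$ on $U$, so $g_i$ vanishes on $U$. If $i\in I$ then, wherever $g_i'>0$, axiom (N) gives $0<w'=k_i^{t_i'}<k_i^{t_i}\leq w$. So $g_i'$ vanishes outside $U$. Consequently
\[\int_Uw\leq\sum_{i\in I}m_i\leq\int_Uw',\]
and $U$ is null. By symmetry $w=w'$.

$(2)$ Write $k_i:=k_i^1$, so that $w=\max_it_ik_i$ by (H). Since $w\log^+w\leq\sum_it_ik_i\log^+(t_ik_i)$, we have $H(w,p)<\infty$. Let $q$ be any probability density with $H(q,p)<\infty$. The inequality $\alpha\beta\leq\alpha\log\alpha+e^\beta$, valid for $\alpha\geq 0$, shows that $\int q\log^+g<\infty$ for every $g\in L^1_+$.

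A plan from $\mu$ to $q$ is a decomposition $q=\sum_iq_i$ with $q_i\geq0$ and $\int q_i=m_i$. By the previous paragraph its cost $-\sum_i\int q_i\log k_i$ is well defined in $(-\infty,\infty]$. If the cost is finite then $q\log w$ is integrable, and the inequalities $t_ik_i\leq w$ give
\[H(q,p)-\sum_i\int q_i\log k_i\ \geq\ H(q,w)+\sum_im_i\log t_i.\]
By~(\ref{Max}), equality holds for $q=w$ and $q_i=g_i$. Hence $F^c_\mu(q)\geq F^c_\mu(w)+H(q,w)$, and $w$ is the unique minimizer.
\end{proof}

\subsection{Recovering the distance}
Let $d$ be a Borel directed distance with values in $[0,\infty]$. A function $f$ is {\it $d$-Lipschitz} if $f(x)-f(y)\leq d(x,y)$ for all $x,y$. A pair $(x,y)$ is {\it tight} for $f$ if equality holds. A bounded Borel $d$-Lipschitz function $f$ is a {\it potential} for $\mu$ if some plan in $\Pi(\mu,e^f)$ is carried by tight pairs. The next lemma collects the known direction of the theory in the form we need.

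\begin{lemma}\label{lem: Td}
Let $\mu$ be a probability measure.
\begin{enumerate}
\item If $f$ is a potential for $\mu$, then $F^d_\mu(e^f)$ is finite and every probability measure $q$ satisfies $F^d_\mu(q)\geq F^d_\mu(e^f)+H(q,e^f)$.
\item If $d$ is finite and continuous then $\mu$ has a potential. It is obtained by maximizing $\int f\,d\mu$ over $d$-Lipschitz functions with $\int e^f=1$.
\item For such $d$, the rule $T_d$ is regular and satisfies {\rm (P), (R), (S)} and {\rm (H)}, and $T_d\delta_x$ is proportional to $e^{-d(x,\cdot)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(1)$ We have $\cW_d(\mu,q)\geq\int f\,d\mu-\int f\,dq$, with equality for $q=e^f$. Adding $H(q,p)$ gives $F_\mu^d(q)\geq\int f\,d\mu+H(q,e^f)$, again with equality for $q=e^f$.

$(2)$ By the Arzel\`a--Ascoli theorem, the $d$-Lipschitz functions with $\int e^f=1$ form a compact subset of $C(K)$, so a maximizer $f$ exists. It also maximizes $\int h\,d\mu-\log\int e^h$ over the convex set of all $d$-Lipschitz $h$. Put $w:=e^f$. Differentiating along the segment from $f$ to $h$ gives $\int h\,d(\mu-w)\leq\int f\,d(\mu-w)$.

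If $a(x)-b(y)\leq d(x,y)$ with $a,b$ continuous, then $h(x):=\min_y\{b(y)+d(x,y)\}$ is $d$-Lipschitz and $a\leq h\leq b$. Duality therefore gives $\cW_d(\mu,w)=\int f\,d(\mu-w)$, so an optimal plan is carried by tight pairs.

$(3)$ Constants are potentials for the multiples of $p$, by means of the diagonal plan. This proves (P). If $f$ is a potential for $\mu$, then averaging its plan with the diagonal plan of $e^f$ shows that $f$ is a potential for $\frac12\mu+\frac12e^f$. This proves (S). Up to an additive constant, $-d(x,\cdot)$ is a potential for $\delta_x$.

If probability measures $\mu_j$ converge weakly to $\mu$, then along subsequences their potentials converge uniformly and their plans converge weakly. Every such limit is a potential for $\mu$, so $T_d\mu_j\to T_d\mu$ by part $(1)$. Together with (H), this shows that $T_d$ is regular.

For (R), let $0\neq\mu\leq\mu'$ be finite measures. Then $T_d\mu=e^f$ and $T_d\mu'=e^{f'}$ for potentials $f,f'$. Put $S:=\{f>f'\}$. If $(x,y)$ is tight for $f$ then $(f-f')(x)\geq(f-f')(y)$, so the plan of $f$ moves no mass into $S$. Likewise the plan of $f'$ moves no mass out of $S$. Hence
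\[\int_Se^f\leq\mu(S)\leq\mu'(S)\leq\int_Se^{f'},\]
and $S$ is null. So $T_d$ is monotone and Lemma~\ref{lem: basic} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: distance}]
$(1)$ Lemma~\ref{lem: Td} shows that each $T_d$ has the stated properties and determines $d$ by the stated formula. Conversely, let $T$ be regular and satisfy the axioms, and define $d$ by that formula.

Let $E$ be the closure in $C(K)$ of the probability densities of the form $\max_{i\leq N}t_ik(x_i,\cdot)$, with $N$ arbitrary. Their logarithms have uniformly bounded oscillation and a common modulus of continuity, so $E$ is compact. Since $p$ has full support, the uniform and $L^1$ topologies agree on $E$. By Theorem~\ref{thm: samples}, $T\nu\in E$ for finitely supported probability measures $\nu$. By continuity the same holds for all probability measures.

We claim that every continuous positive $r\in\cC$ satisfies
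\begin{equation}\label{Cone}
r(y)\geq r(x)e^{-d(x,y)}\quad\text{for all }x,y.
\end{equation}
If this fails, we can multiply $r$ by a constant so that $r(x)>k(x,x)$ and $r(y)<k(x,y)$. Let $\nu_j$ be probability densities carried by neighborhoods shrinking to $x$. Then $T\nu_j\to k(x,\cdot)$ uniformly. For large $j$, the open set $\{T\nu_j>r\}$ contains $y$ and has $\nu_j$-measure zero. This contradicts Lemma~\ref{lem: level}$(2)$ and proves the claim.

Taking $r=1$ in~(\ref{Cone}) gives $d\geq0$. Taking $r=k(z,\cdot)$ gives $d(z,y)\leq d(z,x)+d(x,y)$. Thus $d$ is a finite continuous directed distance. It differs from the cost $-\log k$ by a function of $x$ alone, so Theorem~\ref{thm: samples}$(2)$ shows that $T=T_d$ on finitely supported measures. Both rules are continuous, so they are equal.

$(2)$ Adding a constant, we may assume that $0\leq c\leq M$. Put $d(x,y):=M+c(x,y)$ for $x\neq y$ and $d(x,x):=0$. This is a directed distance, because its values off the diagonal lie in $[M,2M]$.

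We first approximate $d$ from below. Given $x\neq y$, take disjoint neighborhoods $U,V$ of $x,y$, and continuous functions $\psi_U,\psi_V:K\to[0,1]$ supported in them with $\psi_U(x)=\psi_V(y)=1$. Let $a:=\inf_{U\times V}c$. Then $f:=a\psi_U-M\psi_V$ is $d$-Lipschitz, and $f(x)-f(y)=M+a$ tends to $d(x,y)$ as $U,V$ shrink. Let $f_1=0,f_2,\dots$ be uniformly dense among the continuous $d$-Lipschitz functions. It follows that the continuous directed distances
\[d_m(x,y):=\max_{l\leq m}\big(f_l(x)-f_l(y)\big)\]
increase to $d$.

For a probability measure $\mu$ put $w_m:=T_{d_m}\mu$, and note that $w_m\leq e^{2M}$. The numbers $b_m:=F^{d_m}_\mu(w_m)$ increase and are at most $2M$. By Lemma~\ref{lem: Td}$(1)$ and Pinsker's inequality, $\frac12\|w_l-w_m\|^2\leq b_l-b_m$ for $l\geq m$. Hence $T\mu:=\lim_m T_{d_m}\mu$ exists in norm for every $\mu\in\cM$. The four axioms pass to the limit. For (S) this uses that all the maps $T_{d_m}$ are nonexpansive. For $m\geq l$ we also have
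\[F^d_\mu(q)\geq F^{d_m}_\mu(q)\geq F^{d_l}_\mu(w_m)+\tfrac12\|q-w_m\|^2.\]
Letting $m\to\infty$ and then $l\to\infty$ gives
\begin{equation}\label{Growth}
F^d_\mu(q)\geq F^d_\mu(T\mu)+\tfrac12\|q-T\mu\|^2.
\end{equation}

Now let $\mu$ be finitely supported. Since $p$ has no atoms, plans from $\mu$ to a density do not charge the diagonal. So $F^d_\mu=M+F^c_\mu$, and $T\mu$ is the minimizer of $F^c_\mu$.

Finally, let probability measures $\mu_j$ converge weakly to $\mu$. A plan from $\mu_j$ to a density $q\leq e^{2M}$ gives the diagonal a mass of at most $\mu_j(V^c)+e^{2M}p(V)$, for any open $V$ containing the support of $\mu$. Here $\mu_j(V^c)\to0$, and $p(V)$ can be made arbitrarily small. Since $\cW_c(\mu_j,q)\to\cW_c(\mu,q)$ uniformly in $q$, we conclude that $F^d_{\mu_j}\to F^d_\mu$ uniformly on probability densities bounded by $e^{2M}$. Thus $F^d_\mu(T\mu_j)\leq F^d_\mu(T\mu)+o(1)$, and~(\ref{Growth}) gives $T\mu_j\to T\mu$. Continuity at finitely supported measures of any mass follows from (H).
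\end{proof}

\subsection{Reduction to one parameter}

\begin{proof}[Proof of Theorem~\ref{thm: method}]
The method $T_{v\rho}$ is clearly invariant. It is subset independent because $T_{v\rho}\delta_x$ is proportional to $e^{-v\rho(x,\cdot)}$. It is system independent because, if $f_1,f_2$ are potentials for $\mu_1,\mu_2$, the product of their plans shows that $f_1(x_1)+f_2(x_2)$ is a potential for $\mu_1\otimes\mu_2$.

Conversely, consider a method with the three properties. On a one-point space the only rule is the identity. Taking the product with that space, and using invariance, we obtain (H). By Theorem~\ref{thm: distance}, each rule of the method is $T_d$ for a continuous directed distance $d=d_{K,p}$. By the formula for $d$, these distances add on products and are preserved by restriction to the sets allowed in subset independence.

On a space $\{x,y\}$ with $\rho(x,y)=s>0$ and $p(\{y\})/p(\{x\})=e^a$, invariance allows us to write $d(x,y)=D(s,a)\geq0$. Take the product of two such spaces and restrict to two opposite corners. This gives
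\[D(s+s',a+a')=D(s,a)+D(s',a').\]
Since $D\geq0$, it follows that $D(s,a)\leq D(s',a')$ whenever $s<s'$, for all $a,a'$. In particular $D(\cdot,0)$ is additive and monotone, so $D(s,0)=vs$ for some $v\geq0$. Then $v(s-\epsilon)\leq D(s,a)\leq v(s+\epsilon)$ for all small $\epsilon>0$, so $D(s,a)=vs$.

Now let $x\neq y$ be points of an arbitrary $(K,\rho)$ with prior $p$. Inside $K\times[0,1]$, with the sum metric, consider the compact set
\[K':=\big(K\times\{0\}\big)\cup\big(\{x,y\}\times\{1/j:j\geq1\}\big).\]
Let $p'$ equal $\frac12p$ on $K\times\{0\}$ and give mass $2^{-j-2}$ to each of the two points at height $1/j$. Restricting to those two points gives $d_{K',p'}\big((x,1/j),(y,1/j)\big)=v\rho(x,y)$. Let $j\to\infty$ and restrict to $K\times\{0\}$ to conclude that $d_{K,p}(x,y)=v\rho(x,y)$.

It remains to compare the two parametrizations. As the unique minimizer of $F^{v\rho}_\mu$, the distribution $T_{v\rho}\mu$ solves~(\ref{Ball}) with $c=\rho$ and $\delta=\cW_\rho(\mu,T_{v\rho}\mu)$. Conversely, the value $h(\delta)$ of this problem is convex and nonincreasing in $\delta$. For $\delta>0$ it is finite, since $p$ has full support. It is attained at some $q^*$, by weak compactness and lower semicontinuity. Let $-v$ be a subgradient of $h$ at $\delta$. For any $q$, writing $\delta':=\cW_\rho(\mu,q)$, we have
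\[F^{v\rho}_\mu(q)\geq h(\delta')+v\delta'\geq h(\delta)+v\delta\geq F^{v\rho}_\mu(q^*).\]
Hence $q^*=T_{v\rho}\mu$.
\end{proof}

\section{Examples and applications.}\label{Sec: Applications}

\subsection{Retraining a rule on its own output}
The family $w_s$ in Theorem~\ref{thm: retrain} is Browder's approximating curve~\cite{Bro} for the nonexpansive map $T$. Related averages of order-preserving maps of $L^1$ were studied by Lin and Wittmann~\cite{LW}. We prove convergence by passing to a Hilbert space, using an interpolation identity in the spirit of~\cite{BC}, and we identify the limit with Lemma~\ref{lem: plan}.

\begin{proof}[Proof of Theorem~\ref{thm: retrain}]
Choose bounded Borel functions $f_1=0,f_2,\dots$ that are $L^1$-dense in $\{f\in L^\infty:e^f\in\cC\}$, and define
\[d(x,y):=\sup_l\big(f_l(x)-f_l(y)\big).\]

Suppose that $1/M\leq u\leq M$. The map $\nu\mapsto T(su+(1-s)\nu)$ is a strict contraction of $\cM$, and it preserves the probability densities with these bounds. So $w_s$ exists, is unique, and is such a density. Put $u_s:=su+(1-s)w_s$. Then $w_s=Tu_s$, $\|w_s-u_s\|\leq2s$ and $w_s-u_s=\frac s{1-s}(u_s-u)$. For $r\in\cC$, inequality~(\ref{Plus}) gives
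\[\int_{\{r>u_s\}}(r-w_s)\leq\int(r-w_s)_+\leq\int_{\{r>u_s\}}(r-u_s),\]
and therefore
\begin{equation}\label{Level}
\int_{\{r>u_s\}}u\leq\int_{\{r>u_s\}}u_s.
\end{equation}
By (H) we may replace $r$ by $r/\theta$. Integrating over $\theta\in(0,\infty)$ yields
\begin{equation}\label{Ratio}
\int ur/u_s\leq\int r.
\end{equation}

For $a,b\geq0$ one has
\[(\sqrt a-\sqrt b)^2=\int_1^\infty\big[(a-\lambda b)_++(b-\lambda a)_+\big]\frac{d\lambda}{2\lambda^{3/2}}.\]
Together with (H) and~(\ref{Plus}), this shows that $Gz:=\sqrt{T(z^2)}$ is nonexpansive on the nonnegative functions of $L^2(p)$. Given a sequence $s_j\to0$, pass to a subsequence along which $z_j:=\sqrt{u_{s_j}}$ converges weakly in $L^2$ to some $z$. Then $z$ is positive and $1/M\leq z^2\leq M$. Since $\|Gz_j-z_j\|_2^2\leq2s_j$, we have $\|z_j-Gz\|_2\leq\|z_j-z\|_2+o(1)$. On the other hand, weak convergence gives
\[\|z_j-Gz\|_2^2=\|z_j-z\|_2^2+\|z-Gz\|_2^2+o(1).\]
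Hence $Gz=z$, that is, $w:=z^2\in\cC$. By~(\ref{Ratio}) and Jensen's inequality,
\[\|z\|_2^2\geq\int u\,(z_j/z)^{-2}\geq\left(\int uz_j/z\right)^{-2}\longrightarrow1.\]
As $\|z_j\|_2=1$, the convergence $z_j\to z$ is strong. So $u_{s_j}$ and $w_{s_j}$ converge to $w$ in $L^1$.

Let $r\in\cC$. The set $\{\theta r=w\}$ is null for all but countably many $\theta$, and for these $\theta$ we can pass to the limit in~(\ref{Level}) applied to $\theta r$. Letting $\theta\uparrow1$ gives $\int_{\{r>w\}}u\leq\int_{\{r>w\}}w$. Let $\pi\in\Pi(u,w)$ be the plan from Lemma~\ref{lem: plan}.

The function $\log w$ is the almost everywhere limit of a sequence of the $f_l$. Truncating these at $\pm\log M$ and taking the upper limit, we obtain a Borel version $f$ of $\log w$ which is $d$-Lipschitz everywhere. The plan $\pi$ moves no mass out of the sets $\{\theta e^{f_l}>e^f\}$ with $\theta>0$ rational. So $\pi$-almost every pair satisfies $(f_l-f)(x)\leq(f_l-f)(y)$ for all $l$, which says that $d(x,y)\leq f(x)-f(y)$. Thus $f$ is a potential for $u$, and by Lemma~\ref{lem: Td}$(1)$ the density $w$ is the unique minimizer of $F^d_u$. In particular $w$ does not depend on the subsequence, so $w_s\to w$.

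Finally, (R) gives
\[\|w_s-Tu\|\leq(1-s)\|w_s-Tu\|+\left\|T\big(su+(1-s)Tu\big)-Tu\right\|.\]
Rearranging and letting $s\to0$ proves the stated bound. Under (S) the last term vanishes for $s=2^{-j}$, so $Tu=w$.
\end{proof}

\subsection{The role of the hypotheses}

\begin{example}
Let $K$ be the circle, let $p$ be uniform, and let $Q\mu$ be the convolution of $\mu$ with $1+\frac12\cos y$.
\begin{enumerate}
\item The kernel estimator $Q$ is regular and satisfies (P), (R) and (H). It is not idempotent, so it violates (S).
\item Maximum likelihood over the densities proportional to $e^{\theta\cos y}$, $|\theta|\leq1$, is regular and satisfies (P), (S) and (H). Its fixed points are not closed under maxima, so it violates (R).
\item The rule $\mu\mapsto\mu_{\rm ac}+Q\mu_{\rm sing}$, which smooths only the singular part of the data, is linear, positive and idempotent. It satisfies all four axioms. It sends two antipodal observations to a constant, which is not of the form~(\ref{Max}). So continuity cannot be dropped from Theorem~\ref{thm: samples}.
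\end{enumerate}
\end{example}

\begin{example}
Theorem~\ref{thm: samples} covers rules that Theorem~\ref{thm: distance}$(1)$ does not. A histogram with finitely many bins of positive prior mass satisfies the four axioms, and is continuous at samples that avoid the boundaries of the bins. Its cost is infinite between different bins. For an example without (H), take a two-point space with the uniform prior and identify $\cM$ with $\RR_+^2$. The Euclidean projection onto $\{|a-b|\leq\frac12\}$ is regular and satisfies (P), (R), (S) and (N).
\end{example}

\begin{remark}
Consider a model of continuous positive densities which contains $p$, and whose maximum likelihood estimate is always unique and defines a regular rule. This rule satisfies (S), because the estimate maximizes both halves of the pooled log-likelihood. Its fixed points of mass one are the elements of the model. By Theorem~\ref{thm: distance} and Lemma~\ref{lem: Td}, the rule is robust exactly when the model consists of {\it all} probability densities with $d$-Lipschitz logarithm, for some finite continuous directed distance $d$.
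\end{remark}

\begin{remark}
The densities of~\cite{VV} have peaks at the observations, and some lack of smoothness is unavoidable. Let $K$ be the closure of a bounded connected open set $\Omega\subseteq\RR^n$. Suppose that $T$ is as in Theorem~\ref{thm: distance}$(1)$ and that every $k(x,\cdot)$ is differentiable on $\Omega$. For $x\in\Omega$ the function $d(x,\cdot)$ has a minimum at $x$, so $d(z,y)-d(z,x)\leq d(x,y)=o(|y-x|)$. Hence every $d(z,\cdot)$ has zero gradient on $\Omega$. Then $d=0$, and the estimated distribution is always the prior.
\end{remark}

\subsection{Bias mitigation and the choice of radius}
Vargas and Velasco suggest their procedure for combining police records with a prior built from survey data. If $T\mu$ is read as an allocation of patrol time, the two main axioms have a direct meaning. By Lemma~\ref{lem: basic}, robustness says that a new report, together with the extra unit of time it brings, never takes time away from any neighborhood. Self-consistency says that records which merely reflect where the patrols were sent do not alter the allocation. By Theorem~\ref{thm: distance}, anyone who wants these two properties from a regular rule satisfying (P) and (H) is already minimizing cross-entropy on a Wasserstein ball for some directed distance.

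The axioms do not choose the constant $v$ of Theorem~\ref{thm: method}, so the human decision envisaged in~\cite{VV} remains. They do show that the quantity to hold fixed as the data change is $v$ rather than the radius. Indeed, fix $0<\delta<\cW_\rho(\mu,p)$ and let $q^*\neq p$ solve~(\ref{Ball}) with $c=\rho$. Then $q^*$ is within $\delta/2$ of the pooled data $\frac12\mu+\frac12q^*$. For small $\epsilon>0$, the ball of radius $\delta$ around the pooled data therefore contains $(1-\epsilon)q^*+\epsilon p$, which has smaller cross-entropy than $q^*$. With a fixed radius the estimate drifts toward the prior when it is fed back, and with a fixed $v$ it does not move.

\end{document}
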